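# Trading Interruption for Speed: A Sharp Threshold for Site-to-Site Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may abandon an option midway can do better than one that must finish every option it starts. We ask how much faster the second agent has to move to make up the difference. We consider tasks in which the options are deterministic trips to finitely many sites, the agent may wait at a site, and its position between sites affects neither the world nor its observations. When travel times are symmetric, the worst-case answer is exactly eight. At eight times the speed, a committed agent can reproduce the return of any policy while traveling at most twice as far. At any smaller speed, there is a task on a tree in which it earns an arbitrarily small fraction of what the standard interrupted policy earns. We determine the whole trade-off between speed and distance, and show that the threshold is $4(1+\alpha)$ when a trip can take $\alpha$ times as long as its reverse. For symmetric tasks with at most $n$ sites, the speed needed to match the optimal value is $8-\Theta(1/\log^2 n)$.

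---

Sutton, Singh, Precup and Ravindran (1999) proved that a policy over options is improved by interrupting an option whenever a fresh choice has higher value. In their larger example, a plane visits observation sites under changing weather, and each option flies it to one site. Interruption lets the plane turn in midair when the weather changes. A faster plane would have less need to turn, because it would reach its next decision sooner. Is there a fixed speed at which turning becomes unnecessary, whatever the sites and the weather? The answer is not evident, since the sites may be spaced at many scales and the weather may change many times during even a fast flight.

Later work has iterated interruption (Mann, Mankowitz & Mannor, 2014) and extended it to average reward (Wan, Naik & Sutton, 2021) and to deeper hierarchies (Liu & Jing, 2026). These results show that interruption helps, but do not say what could replace it. In vehicle routing the same freedom is called *diversion* and has been studied by simulation (Ichoua, Gendreau & Potvin, 2000). Measuring a handicap by the speed that compensates for it is an idea from scheduling (Kalyanasundaram & Pruhs, 2000), used in online routing to offset ignorance of the future (Jaillet & Wagner, 2008). Our two agents have the same information and differ only in commitment.

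The closest result we know concerns computation. An algorithm whose running time must be fixed in advance can be made interruptible on a processor four times faster (Russell & Zilberstein, 1991), and four is optimal (Zilberstein, Charpillet & Chassaing, 2003). The recurrence in our lower bounds is theirs with time reversed; it is common to many doubling problems (Chrobak & Kenyon-Mathieu, 2006). We show that it also governs the interruption of options, that no geometry or weather is worse, and that here randomization does not lower the threshold. Sections 1 and 2 fix the model, Sections 3–5 prove the three theorems, and Section 6 returns to the plane.

## 1 Site Tasks

An agent moves in continuous time through a set of positions $\mathcal X$. The travel time from $x$ to $y$ at normal speed is $d(x,y)$, which we also call distance. It is positive for $x\ne y$, is zero for $x=y$, and obeys the triangle inequality. The task has *asymmetry* $\alpha\ge1$ if

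$$d(x,y)\le\alpha\,d(y,x)\qquad\text{for all }x,y\in\mathcal X .$$

A path has *speed* $\sigma$ if $d(x(t),x(t'))\le\sigma(t'-t)$ for all $t\le t'$. Its *length* is the supremum of $\sum_i d(x(t_i),x(t_{i+1}))$ over increasing sequences of times.

Finitely many positions are *sites*. The agent starts at one of them, the *base*. From every position $x$ to every site $b$ there is a path of speed 1 and duration $d(x,b)$.

At a site the agent may, if it wishes, take *site actions*, such as observing, delivering or landing. Everything other than its position we call the *world*. In a *site task*, the evolution of the world, the agent's observations of it, and the (bounded) return depend on the agent only through which site actions it takes, where, and when. The world is otherwise an arbitrary random process. Deadlines, discounting and correlations among sites are all allowed.

A *flexible policy* is any rule, possibly randomized and history-dependent, for moving at speed 1 and taking site actions. A policy over small primitive moves is a special case. We write $V^*$ for the supremum of the expected return over flexible policies.

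## 2 Options

For each site $b$ there is an option $o_b$, available everywhere, that follows a shortest path to $b$ and terminates there. We call its execution a *flight*. A *committed policy of speed $\sigma$* moves only by flights, and completes each one. A flight from $a$ to $b$ lasts $d(a,b)/\sigma$. Between flights the agent may take site actions, wait, and leave at any moment. Committed policies may also be randomized and history-dependent.

Let $V_{\mathcal O}^{\sigma}$ be the supremum of their expected returns. It is nondecreasing in $\sigma$, because a faster agent can arrive early and wait. Flights between distinct sites have durations bounded away from zero, so only finitely many occur in bounded time.

Let $\mu$ be an optimal policy over these options at speed 1, with value functions $V^\mu$ and $Q^\mu$. The *interrupted policy* $\mu'$ of Sutton et al. (1999) stops the running option $o$ in a state $s$ when $Q^\mu(s,o)<V^\mu(s)$, and then chooses again according to $\mu$. We let it make this comparison at least whenever new information arrives. It is a flexible policy. Our upper bounds hold against all flexible policies, while our lower bounds need only $\mu'$.

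## 3 Replacing Interruption by Speed

Given a flexible policy $\pi$, a committed agent can simulate $\pi$ on its own observations. Call the simulated agent the *ghost*, and let $x(t)$ be its position. We say that the agent *shadows* the ghost if, whenever the ghost is at a site, the agent is resting at that site.[1] It can then take each of the ghost's site actions at the right moment. The world evolves exactly as it would under $\pi$, the simulation remains faithful, and the return is the same.

The agent must not leave a site too late, or it cannot catch up. It must not leave too early either, because the ghost may turn while the agent is in the air. For $\kappa>1$, define

$$\sigma^*(\kappa)=\begin{cases}(1+\alpha)\,\kappa^2/(\kappa-1)&\text{if }\kappa\le2,\\[2pt] 4(1+\alpha)&\text{if }\kappa\ge2.\end{cases}$$

**Theorem 1 (Shadowing)** *Consider any site task with asymmetry $\alpha$, any $\kappa>1$, and any $\sigma\ge\sigma^*(\kappa)$. Every flexible policy can be shadowed by a committed policy of speed $\sigma$ whose path, up to every time, is at most $\kappa$ times as long as the ghost's. In particular, $V_{\mathcal O}^{4(1+\alpha)}\ge V^*$.*

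**Proof:** We may assume $\kappa\le2$. Put $c=\alpha+(1+\alpha)/(\kappa-1)$, so that

$$c>\alpha,\qquad c+1=\kappa(c-\alpha),\qquad \sigma\ge\kappa(c+1).\tag{1}$$

While resting at a site $a$, the agent maintains

$$d(a,x(t))\le c\,d(x(t),b)\qquad\text{for all sites }b\ne a.\tag{2}$$

This holds at the start, and it prevents the ghost from being at any site other than $a$. Both sides are continuous in $t$. The agent waits until equality holds for some $b$, and then flies to that $b$.

Consider such a departure at time $t$, and let $r=d(x(t),b)$, so that $d(a,x(t))=cr$. Then $r>0$, since $a\ne b$. Every site is at distance at least $r$ from the ghost: for sites other than $a$ this follows from (2), and $d(x(t),a)\ge cr/\alpha\ge r$. The flight has length at most $(c+1)r$, so by (1) its duration is $\tau\le r/\kappa<r$. The ghost therefore visits no site during the flight.

On landing we have, for every site $b'$,

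$$d(b,x(t+\tau))\le\alpha r+\tau\le(\alpha+1/\kappa)\,r,\qquad d(x(t+\tau),b')\ge r-\tau\ge(1-1/\kappa)\,r .$$

By (1), $\alpha+1/\kappa=c(1-1/\kappa)$. Hence (2) holds at the new site, and the agent shadows the ghost forever.

To bound the length, follow the quantity $d(a,x(t))$, resetting $a$ to the destination at each departure. It starts at zero and is never negative. Between departures it grows by at most the length the ghost travels. At a departure it falls from $cr$ to at most $\alpha r$. This fall is at least $(c+1)r/\kappa$, and so at least $1/\kappa$ times the length of the flight. Summing over flights completes the proof. ◇

## 4 Below the Threshold

One might expect a slightly slower agent to lose only slightly. In fact it can lose almost everything. We show this with tasks in which the address of the one rewarding site is revealed a piece at a time.

Take a finite rooted tree, including the points along its edges, with all leaves at height 0 and the root at height $H$. Each unit of height takes time 1 to descend and time $\alpha$ to climb. The sites are the leaves, and the base is a leaf attached directly to the root. Two leaves whose lowest common ancestor has height $h$ are at distance $(1+\alpha)h$.

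A *target* is drawn uniformly from the leaves other than the base. The return is 1 if the agent observes the target at time $T=(1+\alpha)H$, and 0 otherwise. For each ancestor vertex of the target, at height $h>0$ say, the world *announces* at time $T-h$ which of its child subtrees contains the target. We call this the *announcement task* of the tree.

**Lemma 1** *In every announcement task, $\mu'$ earns 1 with certainty, along a path of length $T$.*

**Proof:** Say that the agent is on schedule if it has so far followed the shortest path from the base to the target at full speed. Its distance to each leaf that could still be the target then equals the time remaining. These leaves are equally likely, so their options have the same positive value. Waiting, or completing a flight to any other leaf, puts them all out of reach and has value zero.

Thus $\mu$ chooses a possible target $b$, and $Q^\mu(s,o_b)=V^\mu(s)$ until an announcement excludes $b$. At that moment the agent is at the vertex concerned, and $Q^\mu(s,o_b)=0<V^\mu(s)$. It switches to a possible target and remains on schedule. ◇

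**Theorem 2 (Collapse)** *Let $\alpha\ge1$, $\kappa>1$, $0<\sigma<\sigma^*(\kappa)$ and $\xi>0$. There is an announcement task with asymmetry $\alpha$ in which every committed policy of speed $\sigma$ has probability at most $\xi$ of earning the reward along a path of length at most $\kappa T$. If $\sigma<4(1+\alpha)$, there is one in which $V_{\mathcal O}^\sigma\le\xi$, with no restriction on length, although $V^{\mu'}=1$.*

**Proof:** The second statement follows from the first with $\kappa=\max(2,\sigma)$, since the agent travels at most $\sigma T$ by time $T$. For the first, the idea is that an agent that makes no lucky guess must begin each useful flight too late.

Let $\varepsilon=(1+\alpha)/\sigma$. The hypothesis says that

$$\varepsilon>\varphi,\qquad\text{where}\quad\varphi=\max_{1\le z\le\kappa}\frac{z-1}{z^2}.$$

Choose constants in the following order:

- $M\ge1$ such that $\varepsilon'=\varepsilon M/(M+1)>\varphi$, and put $\lambda=\varphi/\varepsilon'<1$;
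- an integer $J$ with $\lambda^J\kappa<1$;
- an integer $N$ so large that the first $J$ iterates of $h\mapsto\varepsilon h-1$, starting from $N$, are all at least $M$;
- an integer $K\ge\max(2,\kappa N/\xi)$.

Use the complete $K$-ary tree with vertices at heights $0,1,\dots,N$, and attach the base to its root.[2]

Call a flight *lucky* if some announcement is still to come when it starts, and its destination lies in the subtree named by the next announcement. Given everything known at the start of the flight, that announcement is uniform over $K$ subtrees. So for each $i$, the probability that an $i$th flight occurs and is lucky is at most $1/K$. Each flight has length at least $1+\alpha$, so a path of length at most $\kappa T$ contains at most $\kappa N$ flights. The probability that any of the first $\lfloor\kappa N\rfloor$ flights is lucky is at most $\xi$. It remains to show that no run succeeds within the length bound without a lucky flight.

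Suppose that one does. For a site $b$, let $\ell(b)$ be the height of its lowest common ancestor with the target. Let

$$N=h_0>h_1>\dots>h_m=0$$

be the successive record low values of $\ell$ along the run, and let $S_j=h_j+\dots+h_m$. The flight that sets record $j$ starts from a site with $\ell\ge h_{j-1}$ and ends at one with $\ell<h_{j-1}$. Its length is therefore at least $(1+\alpha)h_{j-1}$, and its duration at least $\varepsilon h_{j-1}$. The length bound gives $S_0\le\kappa h_0$.

Let this flight start with time $t$ remaining. It is not lucky and $h_j<N$, so the root's announcement has been made and $t\le N$. If $t>1$, the next announcement concerns the vertex at height $\lceil t\rceil-1$, and so $h_j\ge t-1$. If $t\le1$, the same inequality is trivial. The flights setting records $j,\dots,m$ must all fit within time $t$. Hence

$$\varepsilon S_{j-1}\le h_j+1\qquad(1\le j\le m).\tag{3}$$

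In particular $h_j\ge\varepsilon h_{j-1}-1$. By the choice of $N$, we have $m>J$ and $h_1,\dots,h_J\ge M$. For $1\le j\le J$, (3) now gives $\varepsilon'S_{j-1}\le h_j$.

Put $z_j=S_j/h_j\ge1$, so that $z_0\le\kappa$. Whenever $j\le J$ and $z_{j-1}\le\kappa$,

$$z_j\le\frac{S_j}{\varepsilon'S_{j-1}}=\frac{z_{j-1}-1}{\varepsilon'z_{j-1}}\le\lambda z_{j-1}.$$

By induction $z_J\le\lambda^J\kappa<1$, a contradiction. ◇

Together, Theorems 1 and 2 classify every pair $(\sigma,\kappa)$ with $\kappa>1$. Either the committed agent can always obtain the whole return, or it can be guaranteed no positive fraction of it.

## 5 The Number of Sites

The trees just used are very large, whereas a planner usually has few options. We now ask how much this helps. Let $\sigma_n$ be the infimum of the speeds $\sigma$ such that $V_{\mathcal O}^\sigma\ge V^*$ in every site task with $\alpha=1$ and at most $n$ sites. Length is unrestricted in this section.

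**Theorem 3 (Few Sites)** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge2$,*

$$8-\frac{C_1}{\ln^2 n}\;\le\;\sigma_n\;\le\;8-\frac{C_2}{\ln^2n}.$$

*The lower bound holds even if the committed agent need only match $V^{\mu'}$.*

To go below eight, the agent takes into account where most of the nearby sites are. A ghost that turns away from them gives up much of its remaining choice, as in weighted majority arguments (Littlestone & Warmuth, 1994).

Let $P$ be a large absolute constant, and set

$$p=P\ln^2n,\qquad\delta=\frac1{100p},\qquad\sigma=8e^{-\delta}.$$

In place of (2) we use the potential

$$\Phi(a,x)=\sum_{\text{sites }b\ne a}\left(\frac{d(a,b)}{4\,d(x,b)}\right)^{p}\in[0,\infty].$$

**Lemma 2** *Let $\alpha=1$, let there be at most $n$ sites, and let $P$ be sufficiently large. Suppose that $\Phi(a,x)=1$, and let $r$ be the distance from $x$ to the nearest site. Then $r>0$, and there is a site $u\ne a$ such that $\tau=d(a,u)/\sigma\le0.51r$ and $\Phi(u,x')<1$ whenever $d(x,x')\le\tau$.*

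**Proof:** We have $\Phi(a,a)\le n4^{-p}<1$, and $\Phi(a,b)=\infty$ at every other site $b$. So $r>0$.

Put $\theta=(\ln n+5)/p$ and $\eta=1/(3p)$. As $P\to\infty$, both $\theta+\eta+\delta$ and $p(\theta+\eta+\delta)^2$ tend to zero uniformly in $n\ge2$. For each site $b$, including $a$, let $\rho_b=d(x,b)$ and define $\zeta_b$ by

$$4e^{\zeta_b}=\max\{d(a,b)/\rho_b,\;4e^{-\theta}\}.$$

Since $\Phi(a,x)=1$, we have $-\theta\le\zeta_b\le0$. Give $b$ the *weight* $w_b=e^{p\zeta_b}$ and the *score* $g_b=\ln\rho_b+\frac23\zeta_b$. The total weight is at most $1+ne^{-p\theta}\le1.01$.

Let $G$ be the set of sites whose score is within $\eta$ of the minimum. We will choose $u\in G$. The minimum score is at most $\ln r$, so for large $P$ any such choice gives

$$\rho_u\le re^{\eta+\theta}\le1.01r,\qquad\tau\le\tfrac12\rho_ue^{\zeta_u+\delta}\le0.51r .$$

For $x'$ within distance $\tau$ of $x$, write $F_b=\big(d(u,b)/(4d(x',b))\big)^p$, so that $\Phi(u,x')=\sum_bF_b$. We claim that, for each $\Delta\in\{-\eta,0,\eta\}$,

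$$g_u-g_b\le\Delta\quad\Longrightarrow\quad F_b\le1.02\,w_b\,e^{3p\Delta/2}.\tag{4}$$

To see this, put $v=\Delta+\frac23(\zeta_b-\zeta_u)$ and $z=\zeta_u+\delta$. Then $\rho_u/\rho_b\le e^v$, and so

$$\frac{d(u,b)}{4\,d(x',b)}\le\frac{\rho_u+\rho_b}{4(\rho_b-\tau)}\le\frac{1+e^v}{4-2e^{v+z}}.$$

By Taylor expansion at $v=z=0$, the logarithm of the last expression is

$$\tfrac32v+z+O(v^2+z^2)=\tfrac32\Delta+\zeta_b+\delta+O\big((\theta+\eta+\delta)^2\big).$$

Multiplying by $p$ and using $p\delta=0.01$ gives (4) for large $P$.

Call $b$ *negligible* if $d(u,b)\le3.6\,d(x',b)$. For large $P$, the negligible sites together contribute at most $n(0.9)^p\le0.01$. There are two cases.

*Case 1: some $B\subseteq G$ has diameter at most $1.2r$ and weight at least $1/2$.* Choose $u\in B$. Every site is at least $0.49r$ from $x'$, so all sites of $B$ are negligible. The others have total weight at most $0.51$ and satisfy (4) with $\Delta=\eta$. Thus

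$$\Phi(u,x')\le0.01+1.02\cdot0.51\,e^{1/2}<0.87 .$$

*Case 2: there is no such set.* Choose $u$ of minimum score. Given $x'$, let $B$ be the set of sites within $0.6r$ of $x'$. Every site $b\notin B$ is negligible, because

$$\frac{d(u,b)}{d(x',b)}\le1+\frac{\rho_u+\tau}{0.6r}\le1+\frac{1.52}{0.6}<3.6 .$$

The set $B\cap G$ has diameter at most $1.2r$, so its weight $W$ is less than $1/2$. Apply (4) with $\Delta=0$ on $B\cap G$ and with $\Delta=-\eta$ on $B\setminus G$. This gives

$$\Phi(u,x')\le0.01+1.02\big(W+(1.01-W)e^{-1/2}\big)<0.84 .$$

In both cases, taking $x'=x$ shows that $u\ne a$. ◇

**Proof of Theorem 3:** *Upper bound.* The agent waits at $a$ while $\Phi(a,x(t))<1$, which is true at the start. The potential is continuous in $t$ as a function into $[0,\infty]$. When it reaches 1, the agent flies to the site given by Lemma 2. The ghost reaches no site during the flight, and the potential is below 1 on landing. While the agent rests the potential is finite, so the ghost is at no other site. The agent therefore shadows the ghost at speed $8\exp(-1/(100P\ln^2n))$.

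*Lower bound.* Now let $\delta\in(0,1]$ be arbitrary, and put $\sigma=8/(1+\delta)$ and $\varepsilon=2/\sigma$. We build an announcement task with $\exp(O(\delta^{-1/2}))$ sites in which $V_{\mathcal O}^\sigma<1$. By Lemma 1, taking $\delta$ to be a large constant times $1/\ln^2n$ then proves the bound for large $n$. Enlarging $C_1$ covers the remaining $n$.

Define

$$y_0=1/\varepsilon,\qquad y_{j+1}=\max\Big\{\tfrac12,\;\sqrt{(y_j-1)/\varepsilon}\Big\},$$

stopping at the first index $J$ with $y_J<1$. The sequence decreases strictly from $y_0<4$, because $(y-1)/\varepsilon<y^2$. If $y_{j+1}\ge1$, then

$$y_j^2-y_{j+1}^2=(y_j-2)^2+\frac{4\delta(y_j-1)}{1+\delta}\ge\frac{(y_j-2)^2+\delta}{5},$$

as one checks separately for $y_j\ge3/2$ and $y_j<3/2$. Hence $y_j-y_{j+1}\ge((y_j-2)^2+\delta)/40$.

For an integer $i\ge0$, the set $i\sqrt\delta\le|y-2|<(i+1)\sqrt\delta$ is covered by two intervals of length $\sqrt\delta$. Each contains at most $1+40/((i^2+1)\sqrt\delta)$ terms $y_j\ge1$. Summing over $0\le i\le2/\sqrt\delta$ gives $J=O(\delta^{-1/2})$.

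For $s>0$, let $\mathcal T_J(s)$ be a single leaf. For $j<J$, let $\mathcal T_j(s)$ have its root at height $sy_{j+1}$, with three subtrees: one copy of $\mathcal T_{j+1}(s)$ and two copies of $\mathcal T_{j+1}(s')$, where $s'=\varepsilon y_{j+1}s\le s$. The whole tree has a root at height $y_0$, below which are the base and two copies of $\mathcal T_0(1)$. It has $2\cdot3^J+1$ sites.

Fix a deterministic committed policy of speed $\sigma$. We choose the announcements one at a time, each according to what the policy has done strictly before it. When a copy of $\mathcal T_j(s)$ is announced, we ensure that it lies in a subtree $A$ with two properties:

1. Every flight into $A$ from outside lasts at least $s$.
2. The last flight that starts with more than $sy_j$ time remaining, if there is one, ends outside $A$.

First announce a copy of $\mathcal T_0(1)$ that does not contain the agent's latest destination, and let $A$ be that copy. Both properties hold, since $\varepsilon y_0=1$.

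Suppose they hold for some $j<J$. The next announcement comes with $sy_{j+1}$ remaining. If no flight into $A$ starts while the remaining time is in $(sy_{j+1},sy_j]$, announce $\mathcal T_{j+1}(s)$ and keep $A$.

Otherwise, consider the first such flight. It comes from outside $A$, so it lands with at most

$$s(y_j-1)\le\varepsilon sy_{j+1}^2=s'y_{j+1}$$

remaining. Announce a copy of $\mathcal T_{j+1}(s')$ that does not contain its destination, and make this copy the new $A$. Any flight into the copy from outside passes through height $sy_{j+1}$, and so lasts at least $\varepsilon sy_{j+1}=s'$. The flight under consideration is the last to start with more than $s'y_{j+1}$ remaining. Both properties are preserved.

At $j=J$ the target lies in $A$. The agent still needs a flight lasting at least $s$, and must start it with at most $sy_J<s$ remaining. Thus every deterministic policy fails for some target. Conditioning on a policy's own random choices gives $V_{\mathcal O}^\sigma\le1-1/(2\cdot3^J)<1$. ◇

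## 6 Illustration

Consider the mission task of Sutton et al. (1999), treating the sites as points. Assume that the plane may circle over a site, and that observing and landing are voluntary. Fuel is spent per unit of time, so the fuel supply is a deadline for landing. This is a site task with $\alpha=1$, and Theorem 1 gives

$$V^{\mu'}\le V^*\le V_{\mathcal O}^{8}.$$

The optimum over primitive actions is thus bounded by the value of a problem in which all decisions are made at sites. The bound holds for every placement of the sites and every weather process.

With $\kappa=2$ the proof uses $c=3$, and the rule is simple: *stay where you are until the ghost is three times as far from your site as from some other site, and then fly to that site.*

The rule has no slack. Let the ghost be descending a tree at height $r$, with the agent at a leaf whose branch left the ghost's path at height $2r$. The agent sets out for a leaf below the ghost, a flight of length $4r$ and duration $r/2$. The ghost at once takes a different branch. On landing, the agent faces the same situation at half the scale and must leave again immediately.

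Extra speed reduces the detours. For $\alpha=1$, Theorems 1 and 2 give these exact worst-case requirements:

| Length allowed, relative to the ghost | 2 or more | 1.5 | 1.25 | 1.1 |
|---|---|---|---|---|
| Speed needed | 8 | 9 | 12.5 | 24.2 |

## 7 Closing

At equal speeds, interruption can multiply the return of a site task by an arbitrarily large factor. Measured in speed, its worth is bounded: a factor of $4(1+\alpha)$ replaces it, and replaces all other control between sites as well. Since the simple interrupted policy already forces this factor, it is as hard to match in the worst case as the optimal policy over primitive actions. The threshold grows without bound with $\alpha$, so some reversibility of motion is essential.

Our lower bounds use trees and weather that is correlated across sites. They do not show that eight is needed in the open Euclidean plane, or when the weather at different sites is independent, as in the original mission task. The exact thresholds for those cases remain open. Our results also do not cover tasks in which the agent earns rewards or makes local discoveries between sites.

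## Footnotes

[1] The word comes from pursuit games, where a guard protects a region by following an image of the intruder (e.g., Aigner & Fromme, 1984). Such a guard may change course at every step.

[2] For $\alpha=1$, the speed-1 agent of Lemma 1 makes unit moves at integer times in this tree. Its policy is then an interrupted policy in an ordinary finite Markov decision process.
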